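\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OR}{\mathit{OR}}

\begin{document}

\title{A symmetry proof of the moment characterization of no additive
gene (G)-environment (E) interaction in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A case-control study can test whether a genetic (G) and an environmental (E)
risk factor interact on the additive scale without any model for disease risk.
This rests on a lemma of Tchetgen Tchetgen, Shi, Sofer and Wong: additive
interaction is absent exactly when a family of weighted, doubly centered
functions of the exposures has mean zero among cases. We give a shorter proof
of that lemma. Swapping an exposure with an independent copy shows that each
of these means is a weighted integral of the interaction contrast itself, and
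both implications can be read from this one identity. The argument needs no
decomposition into main effects and no orthogonality relations. It covers
dependent exposures of any type, covariates, any disease prevalence and all
integrable test functions.
\end{abstract}

\section{Introduction}

Departure from additivity of risks is a central notion of interaction between
genetic and environmental factors. In case-control studies it is commonly
assessed through the relative excess risk due to interaction (RERI)
\cite{rothman}, and power can be gained when the two factors are known to be
independent \cite{han}. Such tests depend on an outcome regression, whose
misspecification is a concern once covariates are present \cite{skrondal}.
Tchetgen Tchetgen, Shi, Sofer and Wong \cite{source} proposed tests that model
the exposures instead. Their construction uses the odds ratio parametrization
of \cite{trr} and is closely related to the estimating functions of
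Vansteelandt et al.\ \cite{vvtr}. Their main result, Lemma~1 of \cite{source},
states that the null hypothesis is equivalent to a family of moment conditions
among cases.

The proof in \cite{source}, which is the only one we know in the literature,
splits the risk into a covariate effect, two main effects and an interaction.
It then checks in turn that each of the first three integrates to zero against
the test function. For the converse it takes the interaction as test function.
Orthogonality is then needed again to turn the moment into the integral of a
square, and one must still pass from the vanishing of the centered interaction
to that of the interaction itself. These steps can be rephrased through the
orthogonal projections of Hoeffding's decomposition \cite{hoeffding}, but
establishing those projections takes the same calculations.

In this paper we replace these steps by one observation: a four-point
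interaction contrast changes sign when the two values of either exposure are
swapped. Symmetrizing over independent copies is a classical device. In one
variable it gives Korkine's identity \cite{korkine},
\[
\operatorname{Cov}\{u(A),v(A)\}
=\tfrac12\,\E[\{u(A)-u(A')\}\{v(A)-v(A')\}].
\]
The closest precedent in several variables is due to Liu and Owen
\cite{liuowen}, who express interaction variances as mean squared contrasts
over independent copies; see also equation~(11) of \cite{owen}. Our identity
is a bilinear form of their two-variable formula, written for the weighted
distribution of cases. Our contribution is its use to prove the lemma. We
derive it directly and assume none of the results just cited.
Section~\ref{binary} treats binary exposures, Section~\ref{general} states the
general lemma, and the Appendix contains its proof. Both statements keep the
labels they have in \cite{source}.

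\section{Characterization of no additive interaction for binary exposures}
\label{binary}

Let $D$ indicate disease, and let $A_1,A_2$ be binary exposures whose four
combinations all occur in the population. Write
$\mu(a_1,a_2)=\Pr(D=1\mid a_1,a_2)$ and
\[
\beta_3=\mu(1,1)-\mu(1,0)-\mu(0,1)+\mu(0,0).
\]
Suppose that $\mu(0,0)>0$, so that $\mathit{RERI}=\beta_3/\mu(0,0)$ is
defined. Let $\pi_1=\Pr(A_1=1\mid A_2=0)$ and $\pi_2=\Pr(A_2=1\mid A_1=0)$,
and let $\alpha$ be the population log odds ratio between the exposures.

\medskip\noindent\textbf{Result 1.} \textit{Put
$U=e^{-\alpha A_1A_2}(A_1-\pi_1)(A_2-\pi_2)D$. Then $\mathit{RERI}=0$ if and
only if $\E(U\mid D=1)=0$.}

\medskip
To see this, let $f_j$ be the Bernoulli$(\pi_j)$ mass function. A case falls
in the cell $(a_1,a_2)$ with probability
$c\,e^{\alpha a_1a_2}f_1(a_1)f_2(a_2)\mu(a_1,a_2)$ for a constant $c>0$. The
product $(a-\pi_j)f_j(a)$ equals $\pi_j(1-\pi_j)$ at $a=1$ and its negative at
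$a=0$. Summing over the cells therefore gives
\begin{equation}\label{eq:binary}
\E(U\mid D=1)=c\,\pi_1(1-\pi_1)\,\pi_2(1-\pi_2)\,\beta_3 .
\end{equation}
The weight removes the odds ratio, and a change of sign in each exposure
produces the interaction contrast. The general proof has the same two steps.

\section{General exposures and covariates}\label{general}

\subsection{The class of test statistics}

Now let the exposures be arbitrary and let $X$ be a vector of covariates.
Given $X=x$, suppose that $(A_1,A_2)$ has density $f(a_1,a_2\mid x)$ with
respect to a product $\nu_1\otimes\nu_2$ of $\sigma$-finite measures. All
functions are taken to be jointly measurable. With $0$ as the reference value
of each exposure, define the baseline densities and the odds ratio function by
\begin{gather*}
f_1(a_1\mid x)=f(a_1\mid A_2=0,x),\qquad
f_2(a_2\mid x)=f(a_2\mid A_1=0,x),\\
\OR(a_1,a_2;x)=\frac{f(a_1,a_2\mid x)\,f(0,0\mid x)}
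{f(a_1,0\mid x)\,f(0,a_2\mid x)} .
\end{gather*}
Write $dF_j=f_j(a_j\mid X)\,d\nu_j(a_j)$. For a function $g(a_1,a_2,x)$, the
statistic of \cite{source} is built from
\begin{equation}\label{eq:W}
\begin{split}
W(g)=\frac{D}{\OR(A_1,A_2;X)}\Bigl\{&g(A_1,A_2,X)-\int g(A_1,a_2,X)\,dF_2\\
&-\int g(a_1,A_2,X)\,dF_1+\iint g(a_1,a_2,X)\,dF_1\,dF_2\Bigr\}.
\end{split}
\end{equation}

We make explicit the conditions under which these objects are defined. For
each $x$, the density $f$ is positive precisely on a product set
$\mathcal A_1\times\mathcal A_2$ of possible exposure values, which contains
$(0,0)$ and may depend on $x$. Thus $\OR$ and its inverse exist on this set.
The baseline densities exist, and $\Pr(D=1\mid x)>0$. Finally, ``all functions
$g$'' means all those for which the last integral in \eqref{eq:W} converges
absolutely for each $x$.

\subsection{The null hypothesis and its characterization}

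With $\mu(a_1,a_2,x)=\Pr(D=1\mid a_1,a_2,x)$, the hypothesis of interest is
\[
H_0:\quad \mu(a_1,a_2,x)-\mu(a_1,0,x)-\mu(0,a_2,x)+\mu(0,0,x)=0
\quad\text{for all }a_1,a_2,x .
\]
For continuous exposures the words ``for all'' need a convention, since
changing $\mu$ at one point can destroy $H_0$ without changing any
expectation. There are two natural readings, and we prove the lemma under
each.
\begin{itemize}
\item[(a)] $H_0$ is read literally, $\mu$ is continuous in $(a_1,a_2)$, and
each $\mathcal A_j$ is a subset of a Euclidean space whose nonempty relatively
open subsets have positive $\nu_j$-measure. For binary, categorical and count
exposures these conditions are automatic.
\item[(b)] Nothing further is assumed, and $H_0$ means that some version of
$\mu$ satisfies the displayed equation at every point. A version is a function
that, for each $x$, agrees with $\mu$ at almost all exposure values.
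\end{itemize}

\noindent\textbf{Lemma 1.} \textit{Under either reading, $H_0$ is equivalent
to}
\[
\E\{W(g)\mid D=1,x\}=0\quad\textit{for all $x$ and all functions $g$.}
\]

To describe the identity behind the lemma, fix $x$ and drop it from the
arguments of functions. Let $Q$ be the distribution under which
$A_1,A_1',A_2,A_2'$ are independent, with $A_j$ and $A_j'$ both having density
$f_j$. For a function $h$ of the exposures, put
\[
\Delta h=h(A_1,A_2)-h(A_1,A_2')-h(A_1',A_2)+h(A_1',A_2').
\]
Thus $\Delta\mu$ is the contrast in $H_0$, with a random reference point in
place of $(0,0)$. We show in the Appendix that, for a constant $c=c(x)>0$ not
depending on $g$,
\begin{equation}\label{eq:key}
\E\{W(g)\mid D=1,x\}=\frac c4\,\E_Q(\Delta\mu\,\Delta g).
\end{equation}
The right side is zero under $H_0$, and at $g=\mu$ it is a positive multiple
of the mean squared interaction contrast.

Result 1 corresponds to $g=a_1a_2$. In that case $W(g)=U$,
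$\Delta g=(A_1-A_1')(A_2-A_2')$ and $\Delta\mu=\beta_3\Delta g$. Since
$\E_Q\{(A_j-A_j')^2\}=2\pi_j(1-\pi_j)$, identity \eqref{eq:key} reduces to
\eqref{eq:binary}.

\section{Conclusion}

The moment characterization of \cite{source} follows from Bayes' rule and one
symmetry. The proof is short because the contrast that defines the null
hypothesis appears in \eqref{eq:key} directly, so there are no main effects to
eliminate and no centering to undo. Neither independence of the exposures nor
rarity of the disease is used. The lemma concerns population quantities;
for estimation of the exposure model and the variance of the resulting tests,
we refer to \cite{source}.

\appendix
\section*{Appendix}

\paragraph{Proof of Lemma 1.}
Fix $x$. By the definition of $\OR$, the density $f$ is proportional to
$\OR\,f_1f_2$. By Bayes' rule, the exposures of a case therefore have density
$c\,\mu\,\OR\,f_1f_2$ for some $c>0$. The expression in braces in \eqref{eq:W}
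is $\E_Q(\Delta g\mid A_1,A_2)$, so the odds ratios cancel and
\[
\E\{W(g)\mid D=1,x\}=c\,\E_Q\{\mu(A_1,A_2)\,\Delta g\}.
\]
These expectations converge absolutely because $g$ is integrable and
$0\le\mu\le1$. Swapping $A_j$ with $A_j'$, for either $j$, preserves $Q$ and
reverses the sign of $\Delta g$. Hence the four variables
\[
\mu(A_1,A_2)\Delta g,\qquad -\mu(A_1,A_2')\Delta g,\qquad
-\mu(A_1',A_2)\Delta g,\qquad \mu(A_1',A_2')\Delta g
\]
have the same mean. Their sum is $\Delta\mu\,\Delta g$, which proves
\eqref{eq:key}.

If $H_0$ holds, then $\mu(a_1,a_2)=\mu(a_1,0)+\mu(0,a_2)-\mu(0,0)$, where in
(b) we use the version that satisfies $H_0$. So $\Delta\mu=0$, and
\eqref{eq:key} vanishes for every $g$.

Conversely, if \eqref{eq:key} vanishes at $g=\mu$, then $\Delta\mu=0$ almost
surely under $Q$. In (a), continuity makes $\Delta\mu$ zero at every point,
and setting $A_1'=A_2'=0$ gives $H_0$. In (b), averaging over $(A_1',A_2')$
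gives $\mu(a_1,a_2)=u(a_1)+v(a_2)$ almost everywhere, with
\[
u(a_1)=\E_Q\{\mu(a_1,A_2')\},\qquad
v(a_2)=\E_Q\{\mu(A_1',a_2)-\mu(A_1',A_2')\}.
\]
The version $u+v$, which is jointly measurable in $(a_1,a_2,x)$ by Fubini's
theorem, satisfies $H_0$ at every point. \hfill$\square$

\paragraph{Remark on the version in (b).}
The function $u+v$ could leave $[0,1]$ on a null set. To prevent this,
truncate each of $u$ and $v$ at its own essential infimum and supremum under
$Q$. This changes only null sets. Since $A_1$ and $A_2$ are independent under
$Q$, the two essential suprema add up to that of $\mu$, which is at most $1$.
Likewise the two essential infima add up to at least $0$. The truncation
levels are measurable in $x$: for example, $\operatorname{ess\,sup}u\le t$
exactly when $Q\{u(A_1)>t\}=0$.

\end{document}
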